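# The support line under unknown correlation: Finite-sample bounds on the local false discovery rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On independent $p$-values, the support line procedure of Soloff, Xiang and Fithian at level $\ell$ has max-lfdr $\pi_0\ell$, which is also the probability that its last rejection is false. We extend both guarantees to dependent tests. For one- or two-sided Gaussian tests with any correlation matrix and any means, the unmodified procedure has max-lfdr at most a universal constant times $\pi_0\ell\log(e/(\pi_0\ell))$, whatever the number of hypotheses. This order is sharp. We prove a similar bound for the last rejection, in which the correlation enters only through the conditional variances of the null statistics. Finally, we give a guarded procedure that retains the bound $\pi_0\ell$ under independence and attains the logarithmic bound under arbitrary dependence, with a constant arbitrarily close to one. No procedure that is consistent under independence has a smaller leading constant.

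## 1 Introduction

A list of discoveries is usually followed up one item at a time, so each item should justify its own cost. The relevant measure is the local false discovery rate (lfdr; Efron et al., 2001), the probability that a hypothesis is null given its $p$-value. In many large studies the test statistics are correlated and the correlation is unknown. We ask what can then be guaranteed about the weakest item on the list.

Let $H_i=0$ if the $i$th of $m$ hypotheses is null and $H_i=1$ otherwise. Let $F_m$ be the empirical cdf of the $p$-values. The *support line* (SL) procedure of Soloff, Xiang and Fithian (2024), henceforth SXF, rejects $\mathcal R_\ell=\{i:p_i\le\tau_\ell\}$, where
$$
\tau_\ell=\text{the largest maximizer of }\ \ell F_m(t)-t\ \text{ over } t\in[0,1]. \tag{1}
$$
Note that $\tau_\ell\le\ell$. Their main theorem concerns the two-groups model, in which the pairs $(H_i,p_i)$ are iid with null proportion $\pi_0$, the null density is uniform, and the alternative density is non-increasing. For $\ell\le1$ it states that
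$$
\mathbb E\Big[\max_{i\in\mathcal R_\ell}\mathrm{lfdr}(p_i)\Big]=\mathbb P\{\text{the last rejection is null}\}=\pi_0\ell. \tag{2}
$$
The first quantity is the *max-lfdr*, with $\max\emptyset=0$. The second is the *boundary FDR* (bFDR). SXF observed inflation in simulations with correlated Gaussian statistics, and they left positive dependence and conservative nulls open.

Most later guarantees for SL retain independence. They cover fixed hypotheses (Xiang et al., 2026), adaptive levels (Mostow and Xiang, 2026; Mostow et al., 2026; Ramdas, 2026) and compound $p$-values (Zhu et al., 2026). Under weak dependence there are asymptotic results (SXF, Proposition 8; Zhu et al., 2026). Under positive regression dependence, the bFDR is at most $\ell$ when $m=2$ (Mostow et al., 2026), but its worst case tends to one as $m$ grows, and a safe level has order $1/m$ (Li et al., 2027). Zhang et al. (2026) handle arbitrary dependence by replacing SL with a closed testing procedure. We know of no published finite-sample bound for SL with correlated Gaussian statistics that is uniform in $m$.

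### 1.1 The max-lfdr and the bFDR under dependence

Allow the pairs $(H_i,p_i)$ any joint law under which each $p_i$ has a density. Let $I$ be an independent uniform index, let $\pi_0=\mathbb P\{H_I=0\}>0$, and let $f_h$ be the density of $p_I$ given $H_I=h$. Put
$$
f=\pi_0f_0+(1-\pi_0)f_1,\qquad \mathrm{lfdr}(t)=\frac{\pi_0f_0(t)}{f(t)} .
$$
For identically distributed pairs, this is the lfdr that SXF use under dependence. For fixed $H$, it is the frequentist lfdr of Xiang et al. (2026). The two criteria in (2) now differ, so each needs its own proof.

Our main model is
$$
Y=\mu+Z,\qquad Z\sim\mathcal N(0,\Sigma). \tag{3}
$$
Here $\Sigma$ is any correlation matrix, possibly singular, and $\mu$ is any fixed or random vector independent of $Z$. Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, cdf and survival function. One-sided tests have $p_i=\bar\Phi(Y_i)$ and $H_i=1\{\mu_i>0\}$, so conservative nulls are allowed. Two-sided tests have $p_i=2\bar\Phi(|Y_i|)$ and $H_i=1\{\mu_i\ne0\}$.

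The bounds involve the concave function
$$
\Gamma(v)=\int_0^1\min\{1,v/x\}\,dx,
$$
which equals $v\log(e/v)$ for $v\le1$. It plays the same role here as in the FDR-linking theorem of Su (2018).

### 1.2 Outline and contributions

In Section 2 we prove our main result, that $\text{max-lfdr}(\mathcal R_\ell)\le\Gamma(44\pi_0\ell)$ throughout model (3). We then bound the bFDR under a general condition on conditional null densities. This bound reduces to $\pi_0\ell$ under independence, and it applies to (3) for every invertible $\Sigma$.

In Section 3 we drop Gaussianity. A guarded version of SL has max-lfdr at most $\Gamma(\pi_0\ell')$ under any dependence, where $\ell'\ge\ell$ is a second level that may tend to $\ell$. We also show that every consistent procedure has worst-case max-lfdr at least $\Gamma(\pi_0\ell)-\pi_0\ell$, even within model (3). Section 4 describes what remains open.

## 2 Finite-sample control under correlation

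### 2.1 Main result

**Theorem 1.** *In model (3), with one- or two-sided tests and $\ell\le1/2$,*
$$
\mathbb P\Big\{\max_{i\in\mathcal R_\ell}\mathrm{lfdr}(p_i)>x\Big\}\le\frac{44\,\pi_0\ell}{x}\quad\text{for all }x>0,
\qquad\text{and}\qquad
\text{max-lfdr}(\mathcal R_\ell)\le\Gamma(44\,\pi_0\ell).
$$

Thus a level of order $\alpha/\log(e/\alpha)$ controls the max-lfdr at $\alpha$ for all $m$, $\mu$ and $\Sigma$.

The proof of (2) moves one $p$-value while the others stay fixed, which correlation prevents. We instead bound the probability that $\tau_\ell$ passes a given point. Define $g=\pi_0+(1-\pi_0)f_1$. Wherever $f_0\le1$, we have $f\le g$ and $\mathrm{lfdr}\le\pi_0/g$.

**Lemma 2.** *Suppose $f_1$ is non-increasing and $f_0\le1$ on $[0,\ell]$. Let $T\in[0,\ell]$ be a random threshold with $\mathbb P\{T>s\}\le c\,g(s)$ for all $s\in(0,\ell)$. Then $L=\max_{i:\,p_i\le T}\mathrm{lfdr}(p_i)$ satisfies $\mathbb P\{L>x\}\le c\pi_0/x$ and $\mathbb EL\le\Gamma(c\pi_0)$.*

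For $\tau_\ell$ to pass $s$, some window $(s,t]$ must contain many $p$-values. A union bound over window widths would introduce a factor $\log m$. The next two lemmas avoid it. In both, $Z\in\mathbb R^n$ is any centered Gaussian vector with unit variances.

**Lemma 3.** *For all $w_1,\dots,w_n\in\mathbb R$ and $x>0$,*
$$
\mathbb P\Big\{\exists\,r>0:\ \#\{i:|Z_i-w_i|\le r,\ r|w_i|\le1\}\ge xr\Big\}\le\frac{3e^2}{2x}\sum_{i=1}^n\phi(w_i).
$$

**Lemma 4.** *For all $a_1,\dots,a_n>0$,*
$$
\mathbb P\Big\{\exists\,v>0:\ \#\{i:2\bar\Phi(|Z_i|)\le a_iv\}\ge v\Big\}\le e\sum_{i=1}^n a_i .
$$

With equal weights, Lemma 4 is the Gaussian Simes bound of Wei (2026, Corollary 3.2). We need unequal weights, so we include a proof. Splitting at the scale $r=1/|w|$ is a standard device in Gaussian harmonic analysis (Muckenhoupt, 1969).

*Proof of Theorem 1.* Let $\mathcal E=\{1\}$ for one-sided tests and $\mathcal E=\{-1,1\}$ for two-sided tests, and put $d=|\mathcal E|$. For $0<t\le1/2$, define the cutoff $y_t\ge0$ by $t=d\,\bar\Phi(y_t)$. Given $\mu$, the density of $p_i$ is
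$$
f^{(i)}(t)=\frac{1}{d\,\phi(y_t)}\sum_{\epsilon\in\mathcal E}\phi(y_t-\epsilon\mu_i).
$$
In the two cases this equals $e^{\mu_iy_t-\mu_i^2/2}$ and $\cosh(\mu_iy_t)e^{-\mu_i^2/2}$. It is non-increasing in $t$ if $H_i=1$, and it is at most one on $(0,1/2]$ if $H_i=0$. So $f_0$ and $f_1$ satisfy the hypotheses of Lemma 2, and it suffices to prove
$$
\mathbb P\{\tau_\ell>s\}\le44\,\ell\,g(s),\qquad 0<s<\ell. \tag{4}
$$

Fix $s$, write $y=y_s$, and condition on $\mu$. Let $\Lambda_i=1$ if $H_i=0$ and $\Lambda_i=f^{(i)}(s)$ if $H_i=1$. Then $f^{(i)}\le\Lambda_i$ on $[s,\ell]$, and $\bar\Lambda=m^{-1}\sum_i\Lambda_i$ has unconditional mean $g(s)$. With $w_{i\epsilon}=y-\epsilon\mu_i$, we have
$$
\sum_{\epsilon\in\mathcal E}\phi(w_{i\epsilon})\le d\,\phi(y)\Lambda_i. \tag{5}
$$

Suppose $\tau_\ell=t>s$, and put $u=t-s$ and $r=y-y_t$. Since $0\le y_t<y$,
$$
u\ge d\,\phi(y)\,r. \tag{6}
$$
Comparing $t$ with $s$ in (1) shows that at least $mu/\ell$ indices satisfy $s<p_i\le t$. Each has a sign $\epsilon\in\mathcal E$ with
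$$
w_{i\epsilon}-r\le\epsilon Z_i<w_{i\epsilon}.
$$
Call such an index *near* if $r|w_{i\epsilon}|\le1$ and *far* otherwise. One of the two kinds has at least $mu/(2\ell)$ members.

*Near indices.* If there are at least $mu/(2\ell)$ of them, then by (6) there are at least $xr$, where $x=md\,\phi(y)/(2\ell)$. Apply Lemma 3 to the vector $(\epsilon Z_i)_{i,\epsilon}$ and use (5). The probability that this happens for some $t$ is at most $3e^2\ell\bar\Lambda$.

*Far indices.* For a far index, write $w=w_{i\epsilon}$. If $w\le0$ then $|Z_i|\ge|w|$, and if $w>0$ then $|Z_i|\ge w-r$. In both cases,
$$
\bar\Phi(|Z_i|)\le\bar\Phi(|w|)+\big[\Phi(w)-\Phi(w-r)\big].
$$
The first term is at most $\phi(w)/|w|\le r\phi(w)\le\Lambda_iu$, by (5) and (6). The second is at most $\int_s^tf^{(i)}\le\Lambda_iu$. So with $v=mu/(2\ell)$, every far index satisfies
$$
2\bar\Phi(|Z_i|)\le4\Lambda_iu=\frac{8\ell\Lambda_i}{m}\,v .
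$$
By Lemma 4, the probability that there are at least $v$ far indices for some $t$ is at most $8e\ell\bar\Lambda$.

Since $3e^2+8e<44$, adding the two bounds and averaging over $\mu$ gives (4). ∎

We now prove the three lemmas.

*Proof of Lemma 2.* The set $\{t\in(0,\ell):\pi_0/g(t)>x\}$ is either empty, in which case $L\le x$ almost surely, or an interval with endpoints $s_x<\ell$. Because the $p$-values have densities, $L>x$ then implies $T>s_x$ almost surely. For $s\in(s_x,\ell)$ we have $\mathbb P\{T>s\}\le cg(s)\le c\pi_0/x$. Letting $s\downarrow s_x$ gives the tail bound. Integrating it over $x\in(0,1)$ bounds the mean. ∎

For Lemma 3 we use the maximal ergodic inequality of Hopf (1954). It states that if a Markov operator $P$ preserves a probability measure and $\psi\ge0$ is integrable, then under that measure
$$
\mathbb P\Big\{\sup_{N\ge1}\frac1N\sum_{k=0}^{N-1}P^k\psi>x\Big\}\le\frac{\mathbb E\psi}{x}.
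$$
The idea of dominating a geometric maximal function by semigroup averages comes from Stein and Strömberg (1983).

*Proof of Lemma 3.* Let $Z'$ be an independent copy of $Z$. The Ornstein–Uhlenbeck semigroup
$$
P_t\psi(z)=\mathbb E\,\psi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z'\big)
$$
preserves the law of $Z$. Whatever the correlations, each coordinate has transition density $K_t(z,\cdot)$, the $\mathcal N(e^{-t}z,1-e^{-2t})$ density. Put $\psi_t(z)=\sum_iK_t(z_i,w_i)$. Then $P_s\psi_t=\psi_{s+t}$ and $\mathbb E\psi_t(Z)=\sum_i\phi(w_i)$.

For $\eta>0$, let $M_\eta=\sup_NN^{-1}\sum_{k=1}^N\psi_{k\eta}(Z)$. Hopf's inequality for $P_\eta$ gives $\mathbb P\{M_\eta>x\}\le\sum_i\phi(w_i)/x$. A geometrically weighted average is a convex combination of Cesàro averages. Hence, for every $\beta>0$,
$$
\int_0^\infty\beta e^{-\beta t}\,\psi_{\eta\lceil t/\eta\rceil}(Z)\,dt\le M_\eta .
$$
Let $\eta\to0$ along a sequence. Applying Fatou's lemma first to the integral and then to the probability gives, for all $x>0$,
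$$
\mathbb P\Big\{\sup_{\beta>0}\int_0^\infty\beta e^{-\beta t}\psi_t(Z)\,dt\ge x\Big\}\le\frac1x\sum_i\phi(w_i). \tag{7}
$$
Here the strict inequality in the event has been relaxed by continuity of the bound in $x$.

Now suppose $|z-w|\le r$ and $r|w|\le1$. Since $w-e^{-t}z=(1-e^{-t})w+e^{-t}(w-z)$,
$$
\frac{|w-e^{-t}z|}{\sqrt{1-e^{-2t}}}\le|w|\sqrt{\tanh(t/2)}+\frac{r}{\sqrt{e^{2t}-1}}\le\frac{t/r+r}{\sqrt{2t}} .
$$
Together with $1-e^{-2t}\le2t$, this gives
$$
K_t(z,w)\ge\frac1{\sqrt{4\pi t}}\exp\Big(-\frac{r^2}{4t}-\frac12-\frac t{4r^2}\Big).
$$
Take $\beta=2/r^2$ and use the identity
$$
\int_0^\infty\frac{e^{-\lambda t-r^2/(4t)}}{\sqrt{4\pi t}}\,dt=\frac{e^{-r\sqrt\lambda}}{2\sqrt\lambda}
$$
with $\lambda=9/(4r^2)$. We obtain $\int_0^\infty\beta e^{-\beta t}K_t(z,w)\,dt\ge2/(3e^2r)$. On the event in the lemma, the supremum in (7) is therefore at least $2x/(3e^2)$, and (7) gives the claim. ∎

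The proof of Lemma 4 combines the logarithmic smoothing used by Wei (2026) with the telescoping sum of Benjamini and Yekutieli (2001). It also uses the inequality of Anderson (1955): if $X$ is a centered Gaussian vector, $C$ is a symmetric convex set and $c$ is a fixed vector, then $\mathbb P\{X+zc\in C\}$ is a non-increasing function of $|z|$.

*Proof of Lemma 4.* Let $q(z)=2\bar\Phi(|z|)$. Since $-\log\bar\Phi$ is convex and increasing, $-\log q$ is even and convex. So are the functions
$$
S_k(z)=\sum_{i=1}^n\log_+\frac{ea_ik}{q(z_i)},\qquad k=1,\dots,n.
$$
The sets $C_k=\{z:S_j(z)<j\text{ for all }k\le j\le n\}$ are therefore symmetric and convex, and they increase to $C_{n+1}=\mathbb R^n$.

On the event in the lemma, let $k\ge v$ be the value of the count. Then at least $k$ terms of $S_k(Z)$ are at least one, so $Z\notin C_1$.

Define $\chi_{ik}(x)=\mathbb P\{Z\notin C_k\mid q(Z_i)=x\}$ for $x\le1$, and $\chi_{ik}(x)=0$ for $x>1$. Regressing $Z$ on $Z_i$ and applying Anderson's inequality shows that $\chi_{ik}$ is non-increasing. Since $S_k\ge k$ on $C_{k+1}\setminus C_k$, and $q(Z_i)$ is uniform,
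$$
\begin{aligned}
\mathbb P\{Z\notin C_1\}
&\le\sum_{i=1}^n\sum_{k=1}^n\frac1k\int_0^\infty\log_+\Big(\frac{ea_ik}{x}\Big)(\chi_{ik}-\chi_{i,k+1})(x)\,dx\\
&=\sum_{i=1}^n ea_i\int_0^1\log\Big(\frac1u\Big)\sum_{k=1}^n(\chi_{ik}-\chi_{i,k+1})(ea_iku)\,du .
\end{aligned}
$$
Because $\chi_{i,k+1}(ea_iku)\ge\chi_{i,k+1}(ea_i(k+1)u)$, the inner sum is bounded by a telescoping sum, and hence by one. Finally, $\int_0^1\log(1/u)\,du=1$. ∎

**Remark 5** (The role of Gaussianity). Suppose only that $f_0\le1$ and $f_1$ is non-increasing. If $\tau_\ell>s$, then
$$
\sum_i\frac{1\{s<p_i\le s+\ell\}}{\lceil m(p_i-s)/\ell\rceil}\ge1 .
$$
Markov's inequality and Lemma 2 then give Theorem 1 with $44$ replaced by $\sum_{k\le m}1/k$. Without further assumptions this growth is unavoidable: under the global null, the construction of Hommel (1983) makes the max-lfdr equal to $\min\{1,\ell\sum_{k\le m}1/k\}$. The content of Theorem 1 is its uniformity in $m$. Its constant is not optimized, and it exceeds the harmonic sum at any realistic $m$. Section 3.1 gives a practical constant.

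### 2.2 The last rejection

The bFDR depends on the exact order of the $p$-values near the threshold, which (4) does not control. Write $p_{-i}$ for all $p$-values but the $i$th, and let $V(t)=\#\{i:H_i=0,\ p_i\le t\}$. The next result assumes nothing about the marginal laws of the non-null $p$-values.

**Theorem 6.** *Let $H$ be fixed and $\ell\le1$. Suppose there are constants $a,b,\kappa\ge0$ such that:*

1. *For each null $i$, the conditional law of $p_i$ given $p_{-i}$ has a density $\tilde f_i$ and cdf $\tilde F_i$ satisfying $\tilde f_i(t)\le a+b\tilde F_i(t)/t$ on $(0,\ell]$.*
2. *The variable $M=\sup_{t>0}V(t)/t$ satisfies $\mathbb P\{M>x\}\le\kappa\pi_0m/x$ for all $x>0$.*

*Then*
$$
\mathrm{bFDR}(\mathcal R_\ell)\le(a+\kappa b)\,\pi_0\ell+\Gamma(\kappa b\,\pi_0\ell).
$$

Condition 2 is the Simes inequality for the nulls, up to a factor $\kappa$. Independent $p$-values with uniform nulls satisfy both conditions with $(a,b,\kappa)=(1,0,1)$, and the bound is then the value $\pi_0\ell$ in (2).

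**Corollary 7.** *In model (3), suppose $\ell\le1/2$ and $\mathrm{Var}(Z_i\mid Z_{-i})\ge\sigma^2>0$ for every null $i$. Then*
$$
\mathrm{bFDR}(\mathcal R_\ell)\le(1+\kappa)\frac{\pi_0\ell}\sigma+\Gamma\Big(\frac{\kappa\pi_0\ell}\sigma\Big),
$$
*with $\kappa=e$ for two-sided tests and $\kappa=2e$ for one-sided tests. For one-sided tests whose null statistics have non-negative correlations, we may take $\kappa=1$.*

When $\kappa=1$ and $v=\pi_0\ell/\sigma\le1$, the bound is $v(3+\log(1/v))$. The corollary covers both correlation models simulated by SXF. We may take $\sigma^2=1-\rho$ for equicorrelation $\rho\ge0$, and $\sigma^2=(1-\rho^2)/(1+\rho^2)$ for the autoregressive model.

To prove Theorem 6, put $\delta=\ell/m$. For a finite list $\mathbf p$ of points in $[0,1]$, let $X(u)=\delta\,\#\{j:\mathbf p_j\le u\}-u$ for $u\ge0$. Define the *winning set*
$$
A(\mathbf p)=\big\{t>0:\ X(t)\ge X(u)\text{ for all }u\ge t,\ \ X(t)+\delta\ge X(u)\text{ for all }u<t\big\}.
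$$
These are the locations at which one added point would maximize the objective. In particular, $p_i=\tau_\ell>0$ implies $p_i\in A(p_{-i})$.

**Lemma 8.** *Every winning set has Lebesgue measure at most $\delta$. Moreover, if $t\in A(p_{-i})$ and $p_i\le t$, then $t\in A(p_1,\dots,p_m)$.*

The first assertion is essentially Lemma 2 of SXF. The second replaces the separate leave-one-out winning sets by a single set. A sample augmented in this way also appears in Zhu et al. (2026), for independent compound $p$-values.

*Proof of Theorem 6.* Fix $x>0$. For a null $i$, let $V_{-i}(t)=V(t)-1\{p_i\le t\}$ and
$$
A_i=\{t\in A(p_{-i})\cap(0,\ell]:\ V_{-i}(t)+1\le xt\}.
$$
If $i$ is the last rejection and $M\le x$, then $p_i\in A_i$. Since $A_i$ depends only on $p_{-i}$, condition 1 and Lemma 8 give
$$
\begin{aligned}
\mathbb P\{p_i\in A_i\}=\mathbb E\int_{A_i}\tilde f_i(t)\,dt
&\le a\delta+b\,\mathbb E\int_{A_i}\frac{1\{p_i\le t\}}t\,dt\\
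&\le a\delta+b\,\mathbb E\int_{A(p_1,\dots,p_m)}\frac{1\{p_i\le t\}\,1\{V(t)\le xt\}}t\,dt .
\end{aligned}
$$
Summed over the nulls, the last integrand is at most $\min\{M,x\}$. Using Lemma 8 again,
$$
\mathrm{bFDR}(\mathcal R_\ell)\le\mathbb P\{M>x\}+a\pi_0\ell+b\delta\,\mathbb E\min\{M,x\}.
$$
If $b=0$, let $x\to\infty$. Otherwise take $x=1/(b\delta)$. By condition 2, the first term is at most $\kappa b\pi_0\ell$. The last term equals $\int_0^1\mathbb P\{b\delta M>u\}\,du$, which is at most $\Gamma(\kappa b\pi_0\ell)$. ∎

*Proof of Lemma 8.* The function $X^*(t)=\sup_{u\ge t}X(u)$ is non-increasing. The set $\{X^*=X\}$ is a finite union of intervals on which $X^*$ has slope $-1$. The winning set is the part of this set where $X^*\ge\max X-\delta$, so its measure is at most $\delta$.

Adding a point at or before $t$ raises $X$ by exactly $\delta$ on $[t,\infty)$ and by at most $\delta$ elsewhere. This preserves both conditions defining the winning set. ∎

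*Proof of Corollary 7.* The bound is concave in $\pi_0$, so we may condition on $\mu$. For $y\ge0$ and any real $x$,
$$
\frac{\phi(x)}{\phi(y)}\le\max\Big\{1,\frac{\bar\Phi(x)}{\bar\Phi(y)}\Big\}. \tag{8}
$$
This is clear for $x\ge y$. For $x<y$ it holds because the hazard $\phi/\bar\Phi$ is increasing.

Given $Z_{-i}$, a null statistic has law $\mathcal N(c_i,\sigma_i^2)$ with $\sigma_i\ge\sigma$. Use the notation from the proof of Theorem 1, and put $x_\epsilon=(y_t-\epsilon c_i)/\sigma_i$. The conditional cdf and density of $p_i$ at $t=d\,\bar\Phi(y_t)$ are
$$
\sum_{\epsilon\in\mathcal E}\bar\Phi(x_\epsilon)
\qquad\text{and}\qquad
\frac1{d\,\sigma_i\,\phi(y_t)}\sum_{\epsilon\in\mathcal E}\phi(x_\epsilon).
$$
By (8), they satisfy the inequality in condition 1 with $a=b=1/\sigma$. That inequality is linear, so it survives averaging over $Z_{-i}$ given $p_{-i}$.

Null $p$-values satisfy $p_i\ge d\,\bar\Phi(|Z_i|)$. Lemma 4, applied to the nulls with $a_i=2/(dx)$, gives condition 2 with $\kappa=2e/d$. In the one-sided case they also satisfy $p_i\ge\bar\Phi(Z_i)$. Under non-negative correlations, the variables $\bar\Phi(Z_i)$ obey the Simes inequality (Benjamini and Yekutieli, 2001), which gives $\kappa=1$. ∎

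## 3 The price of dependence

### 3.1 A guarded support line

The harmonic factor in Remark 5 arises because SL may pass $s$ on the evidence of a window of any width. We remove it by also requiring evidence from a window of one fixed width. For $h>0$ and $\ell'\ge\ell$, define
$$
\hat s=\inf\Big\{s\ge0:\ F_m(s+h)-F_m(s)<\frac h{\ell'}\Big\},\qquad T=\min\{\tau_\ell,\hat s\}.
$$
The *guarded SL procedure* rejects $\mathcal G=\{i:p_i\le T\}$.

**Theorem 9.** *Let $\ell\le1$. Suppose $f_1$ is non-increasing and $f_0\le1$ on $[0,\ell+h]$.*

*(a) Under arbitrary dependence,*
$$
\mathbb P\Big\{\max_{i\in\mathcal G}\mathrm{lfdr}(p_i)>x\Big\}\le\frac{\pi_0\ell'}x\quad\text{for all }x>0,
\qquad\text{and}\qquad
\text{max-lfdr}(\mathcal G)\le\Gamma(\pi_0\ell').
$$

*(b) In the independent two-groups model of (2), $\text{max-lfdr}(\mathcal G)\le\pi_0\ell$.*

*(c) In the same model, suppose $f(t_\ell)=1/\ell$ at some $t_\ell\in(0,1)$, and that $f$ is continuously differentiable near $t_\ell$ with $f'(t_\ell)<0$. Take $h=m^{-1/5}$ and $\ell'=\ell(1+m^{-1/6})$. Then, for all large $m$,*
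$$
\mathbb P\{T\ne\tau_\ell\}\le2\exp(-2m^{1/9}).
$$

*Proof.* (a) If $T>s$, then $F_m(s+h)-F_m(s)\ge h/\ell'$. The left side has mean at most $hg(s)$, so Markov's inequality gives $\mathbb P\{T>s\}\le\ell'g(s)$. Now apply Lemma 2.

(b) This follows from (2), since $\mathcal G\subseteq\mathcal R_\ell$.

(c) Let $F$ be the cdf of $f$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\|F_m-F\|_\infty\le m^{-4/9}$ outside an event of probability at most $2\exp(-2m^{1/9})$. When this bound holds, $\tau_\ell$ maximizes $\ell F(t)-t$ to within $2m^{-4/9}$. That function is concave, with negative second derivative at its maximizer $t_\ell$. Hence $|\tau_\ell-t_\ell|=O(m^{-2/9})$. For every $s\le\tau_\ell$ and all large $m$,
$$
\frac{F_m(s+h)-F_m(s)}h\ge f(\tau_\ell+h)-2m^{-11/45}\ge\frac1\ell-O(m^{-1/5})\ge\frac1{\ell'} .
$$
Thus $\hat s\ge\tau_\ell$. ∎

For example, $\ell'=0.05$ guarantees a max-lfdr below $0.2$ for every $m$ and every dependence structure. By part (c), the guard changes neither the cube-root limit laws nor the $m^{-2/3}$ regret expansion that SXF obtain at a fixed level.

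### 3.2 Lower bounds

We now show that the logarithm is necessary. All examples are one-sided instances of (3), and the proofs are in the Appendix.

Call a sequence of procedures *$\ell$-consistent* if it has the following property. Whenever $\Sigma$ is the identity, the means are iid from a finitely supported law on $[0,\infty)$, and $f(t)>1/\ell$, the probability of rejecting some $p_i\ge t$ tends to one. This asks only that the procedure eventually reach the population threshold of SL under independence. The SL procedure is $\ell$-consistent by the Glivenko–Cantelli theorem, and so is the guarded procedure of Theorem 9(c).

**Theorem 10.** *Fix $\pi_0\in(0,1)$ and $\ell\le1/2$, and put $v=\pi_0\ell$.*

*(a) There is a model with iid $H_i$, null proportion $\pi_0$ and exchangeable means in which every $\ell$-consistent procedure satisfies*
$$
\liminf_{m\to\infty}\ \text{max-lfdr}\ \ge\ v\log(1/v)=\Gamma(v)-v .
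$$

*(b) There are models with fixed means, non-negative correlations and null proportion tending to $\pi_0$ in which*
$$
\liminf_{m\to\infty}\ \text{max-lfdr}(\mathcal R_\ell)\ \ge\ v\log(1/v)-v .
$$

Part (a) shows that Theorem 9 is asymptotically optimal up to the additive term $\pi_0\ell$. Part (b) shows that correlated noise alone forces the order in Theorem 1. The next result rules out a constant-factor bound in two narrower settings.

**Proposition 11.** *(a) Over $\ell\le1/2$ and models with iid means and equicorrelation $\rho\in(0,1)$, the ratio $\text{max-lfdr}(\mathcal R_\ell)/\ell$ is unbounded.*

*(b) Fix $\sigma\in(0,1)$ and $\ell\le1/2$. There are models satisfying the hypothesis of Corollary 7, with $\pi_0=1/m$, in which*
$$
\mathrm{bFDR}(\mathcal R_\ell)\ge(1-o(1))\,\frac{\pi_0\ell}\sigma\sqrt{\frac{1-\sigma^2}\pi\,\log\frac1{\pi_0\ell}}\qquad\text{as }m\to\infty .
$$

## 4 Discussion

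Under unknown dependence, the value $\pi_0\ell$ in (2) must be multiplied by a logarithm of the level, but no factor growing with $m$ is needed. For the max-lfdr, the original SL procedure achieves the optimal order under every Gaussian correlation. The guarded procedure achieves the optimal leading constant under every form of dependence.

The two criteria carry different information here. The marginal lfdr ignores what the other statistics reveal about a hypothesis, whereas the bFDR concerns the actual status of the last rejection. In both examples of Theorem 10, the bFDR of SL is still exactly $\ell$ times the null proportion. Theorem 9(a) makes no claim about the bFDR.

Three questions remain open. We do not know the best constant in Theorem 1. For iid means, we have shown that the inflation is unbounded but have not determined its order. For the Gaussian bFDR, our upper and lower bounds differ by the square root of a logarithm.

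## Appendix A: Proofs of the lower bounds

We repeatedly use one consequence of (1):
$$
\text{if more than }mt/\ell\text{ of the }p\text{-values lie in }[t',t],\text{ then }\tau_\ell\ge t'. \tag{9}
$$
Indeed, the objective at $t$ then exceeds its value at every point below $t'$.

Write $\lambda_\theta(z)=e^{\theta z-\theta^2/2}$. All means below are non-negative, so $\mathrm{lfdr}=\pi_0/f$ is continuous and non-decreasing.

### A.1 Proof of Theorem 10

We first build an lfdr that approximates a staircase. Fix $n\ge1$, $B>1$ and $c>0$. For large $y$, define
$$
\theta_k=B^{2k},\qquad y_k=y-B^{-2k-1},\qquad t_k=\bar\Phi(y_k),\qquad k=1,\dots,n.
$$
Suppose the law of $\mu_I$ puts mass $\pi_0$ at $0$, mass $\omega_k$ at $\theta_k$, and the remaining mass at $3y$. Suppose also that $\omega_k\lambda_{\theta_k}(y_k)\to c$ as $y\to\infty$. This forces $\omega_k\to0$, so the masses are feasible for large $y$.

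Since $\lambda_{3y}(y+1)\to0$, at any cutoff $z=y_j+o(1)$ we have
$$
f(\bar\Phi(z))\to\pi_0+c\sum_{k=1}^n\exp\big(B^{-1}-B^{2(k-j)-1}\big).
$$
As $B\to\infty$, the $k$th term tends to $1\{k\le j\}$. Letting $y\to\infty$ and then $B\to\infty$ therefore gives
$$
\mathrm{lfdr}(\bar\Phi(z))\to\frac{\pi_0}{\pi_0+cj}. \tag{10}
$$

(a) Take $c=(\ell^{-1}-\pi_0)/n$ and $\omega_k=c/\lambda_{\theta_k}(y_k)$, and let $\Sigma$ be the identity. Draw $J$ uniformly from $\{1,\dots,n\}$. Given $J=j$, draw the means iid with mass $\pi_0$ at $0$, mass $n\omega_j$ at $\theta_j$, and the rest at $3y$. The $H_i$ are then iid, and $\mu_I$ has the law described above.

Given $J=j$, the $p$-value density at $t_j$ exceeds $\pi_0+nc=1/\ell$. An $\ell$-consistent procedure therefore rejects some $p_i\ge t_j$ with conditional probability tending to one. Hence
$$
\liminf_{m\to\infty}\ \text{max-lfdr}\ \ge\ \frac1n\sum_{j=1}^n\mathrm{lfdr}(t_j).
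$$
By (10), as $y$, $B$ and $n$ tend to infinity in that order, the right side tends to
$$
\int_0^1\frac{\pi_0\,dx}{\pi_0+(\ell^{-1}-\pi_0)x}=\frac v{1-v}\log\frac1v\ >\ v\log\frac1v .
$$
Some finite choice of the parameters thus proves (a).

(b) Fix $\eta>0$. For each $k$, create $N_k=\lceil\eta/\bar\Phi(y_k-\theta_k)\rceil$ blocks of class $k$. Each block consists of $\lfloor mt_k/\ell\rfloor+1$ copies of one $\mathcal N(\theta_k,1)$ statistic. Add $\lfloor\pi_0m\rfloor$ nulls, and give the remaining statistics mean $3y$. The blocks and all other statistics are mutually independent.

As $m\to\infty$, the share of class $k$ tends to $\omega_k=N_kt_k/\ell$. Since $\bar\Phi(z)\sim\phi(z)/z$, we have $\omega_k\lambda_{\theta_k}(y_k)\to\eta/\ell$ as $y\to\infty$. So (10) holds with $c=\eta/\ell$.

Let $E_k$ be the event that some class-$k$ block has its statistic in $[y_k,y_k+y^{-1/2}]$. These events are independent, and $\mathbb P(E_k)\to1-e^{-\eta}$ as $y\to\infty$. On $E_k$, that block is rejected, by (9). Split according to the first $j$ for which $E_j$ occurs. As $m$, $y$ and $B$ tend to infinity in that order, the lower limit of the max-lfdr is at least
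$$
\sum_{j=1}^ne^{-(j-1)\eta}(1-e^{-\eta})\,\frac v{v+j\eta}.
$$
As $n\to\infty$ and then $\eta\to0$, this tends to
$$
\int_0^\infty\frac{ve^{-x}}{v+x}\,dx\ >\ \int_0^1\frac{v(1-x)}{v+x}\,dx\ >\ v\log\frac1v-v .
$$
Again a finite choice of the parameters suffices. ∎

### A.2 Proof of Proposition 11

(a) Let $\Psi$ be the local solution of
$$
\Psi'(x)=x-\sqrt{2-2\Psi(x)},\qquad\Psi(2)=\tfrac12 .
$$
Then $\Psi'(2)=1$ and $\Psi''(2)=2$. Choose distinct points $x_1,\dots,x_n$ in an interval around $2$ on which $x^2>2$, $0<\Psi<1$, $\Psi'>0$ and $\Psi''>0$. For large $K$, put
$$
\ell=e^{-K^2},\qquad y_j=Kx_j,\qquad\theta_j=K\Psi'(x_j),\qquad\omega_j=\bar\Phi(y_j)/\ell .
$$
Then $\omega_j\to0$ as $K\to\infty$. Draw the means iid with mass $\omega_j$ at $\theta_j$ and the rest at $0$.

Uniformly for $z\in[y_j,y_j+1]$, the differential equation gives
$$
K^{-2}\log\big(\omega_k\lambda_{\theta_k}(z)\big)\to\Psi(x_k)+\Psi'(x_k)(x_j-x_k).
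$$
By strict convexity, the limit is uniquely largest at $k=j$, where it is positive. Hence $f(\bar\Phi(z))\sim\omega_j\lambda_{\theta_j}(z)$ uniformly on this interval.

First take $Z_i=W$ for all $i$. The events $\{y_j<W+\theta_j<y_j+1\}$ are disjoint for large $K$, because $y_j-\theta_j=K\sqrt{2-2\Psi(x_j)}$ and $\Psi$ is strictly increasing. On the $j$th event, $\bar\Phi(W+\theta_j)<\ell\omega_j$. By the law of large numbers and (9), the statistics with mean $\theta_j$ are then rejected for all large $m$. Fatou's lemma gives
$$
\liminf_{m\to\infty}\text{max-lfdr}(\mathcal R_\ell)\ge\sum_{j=1}^n\int_{y_j}^{y_j+1}\frac{\pi_0\,\phi(z-\theta_j)}{f(\bar\Phi(z))}\,dz\ \sim\ \sum_{j=1}^n\frac{\bar\Phi(y_j)}{\omega_j}=n\ell ,
$$
where the equivalence holds as $K\to\infty$.

Now fix $K$ and $m$, take $Z_i=\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_i$ with independent standard normal $\xi_i$, and let $\rho\uparrow1$. The count condition in (9) is strict, so it persists for a shrinking interval around each limiting cluster. By Fatou's lemma the lower bound persists as well. Since $n$ is arbitrary, (a) follows.

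(b) We use one factor with opposite signs for null and non-null statistics, a device that Lei (2026) uses for the Benjamini–Hochberg procedure. Let $\rho=\sqrt{1-\sigma^2}$, and let $W$ and $\xi$ be independent standard normal variables. The only null statistic is $\rho W+\sigma\xi$.

Fix a small $\eta>0$ and put $D=\sqrt{2\log m}$. Let $y_j=j\eta$ range over the multiples of $\eta$ in $[\eta D,(1-\eta)D]$. Group $j$ consists of $n_j=\lfloor m\bar\Phi(y_j)/\ell\rfloor+1$ copies of the statistic $(1+\rho)y_j-W$. For large $m$, uniformly over groups $k$,
$$
\frac\ell m\Big(1+\sum_{j\ge k}n_j\Big)=(1+o(1))\,\bar\Phi(y_k)<\bar\Phi(y_k-\rho\eta). \tag{11}
$$
In particular, the groups use $o(m)$ hypotheses. Give all remaining hypotheses the statistic $1-W$.

Suppose $W=w\in(\rho y_{j-1},\rho y_j]$, where groups $j-2$ and $j$ both exist. For large $m$ we have $w>1$, so the remaining hypotheses have $p$-values above $1/2$. Whatever the null $p$-value is, two facts hold:

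- Group $j$ has statistic at least $y_j$, so it is rejected by (9).
- Each group $k\le j-2$ has statistic below $y_k-\rho\eta$. By (11), the objective in (1) is negative between the $p$-value of group $j-2$ and $\ell$.

The cutoff $z=\bar\Phi^{-1}(\tau_\ell)$ thus lies between the statistics of groups $j-2$ and $j$. This implies $|w-\rho z|\le4\eta$.

By Lemma 2 of SXF, for any fixed values of the other $p$-values, the values of the null $p$-value that make it the last rejection have Lebesgue measure exactly $\ell/m$. The joint density of $W$ and the null $p$-value at $(w,\bar\Phi(z))$ is $\sigma^{-1}\phi((w-\rho z)/\sigma)$. Integrating over the admissible $w$ gives
$$
\mathrm{bFDR}(\mathcal R_\ell)\ge\frac\ell m\cdot\frac{\phi(4\eta/\sigma)}\sigma\cdot\rho\,(1-2\eta-o(1))\sqrt{2\log m}.
$$
Letting $\eta\to0$ slowly proves (b), since $\log m\sim\log(1/(\pi_0\ell))$. ∎
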